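# A sharp dimension barrier for covariance learning in variational modal estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** GERVE estimates the modes of an unknown density by maximizing an entropy-regularized empirical objective over Gaussian mixtures whose covariance eigenvalues lie between a floor and a ceiling. We ask how many of these eigenvalues are set by the data rather than by the bounds. For $N$ observations in dimension $d$, drawn from a fixed number of well-conditioned log-concave clusters, the answer is at most about $2\log N/\log d$ per component, up to a term of order $\log d$. The bound is uniform over the temperature and the covariance bounds, and its leading constant is attained. For Gaussian-mixture data we also find sharp thresholds for learning a whole covariance matrix. Up to factors $e^{o(d)}$, a stable local maximizer requires $(d/2)!$ observations and a global maximizer requires $(d/2)^{d/2}$.

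## 1 Introduction

A kernel method for locating modes needs a scale, and often a different one in each direction. The GERVE method of Le Minh et al. (2026) offers a way to learn these scales. Given i.i.d. observations $X_1,\dots,X_N$ from a density $p$ on $\mathbb R^d$, it maximizes

$$
\widehat{\mathcal L}_{\omega,N}(\Lambda)=\frac1N\sum_{i=1}^N q_\Lambda(X_i)+\omega\,\mathcal H_{\mathcal S}(q_\Lambda),\qquad \mathcal H_{\mathcal S}(q)=-\int_{\mathcal S}q\log q,
$$

over Gaussian mixtures $q_\Lambda$ with covariance eigenvalues in $[\sigma_{\min}^2,\sigma_{\max}^2]$. With a single fixed covariance, this is essentially kernel mode estimation. Learning the covariances is meant to adapt each component to the shape of its mode. The asymptotic normality and bootstrap theorems of that paper assume a maximizer in the interior of the parameter space.

This raises a basic question: *how many eigenvalues of a fitted covariance can lie away from the floor and the ceiling?* We show that each such eigenvalue multiplies the required sample size by a factor of order $\sqrt d$. This happens even for a single Gaussian, whose mean and covariance can be estimated from a sample of size of order $d$.

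Earlier work bears on the question from three directions. The first is variational annealing with a target that can be evaluated. Le Minh et al. (2025) show in fixed dimension that the optimal covariance is asymptotically $\omega$ times the inverse curvature. Fogliani et al. (2026) show that variances follow the temperature in a high-dimensional mixture model. Neither involves a data sample. The second is density estimation in growing dimension. McDonald (2017) gives worst-case rates over smoothness classes. Biroli and Mézard (2024) determine when a Gaussian kernel estimate condenses on a few observations, for a given bandwidth and a typical evaluation point. The third is importance sampling, where Chatterjee and Diaconis (2018) show that the sample must be large enough to visit the tilted distribution. Our counting step uses this principle. Here, however, the location and the bandwidth matrix are optimized on the same data, and we must determine which tilts the optimization can select.

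This paper makes three contributions.

1. *A bound on the number of learned eigenvalues.* It applies to every component of every stable maximizer, with any data-dependent tuning. A variant covers diagonal covariances.
2. *Two thresholds for a whole covariance matrix.* For Gaussian-mixture data we identify the local and global thresholds, including their exponential constants.
3. *Matching constructions.* Gaussian examples attain the leading constant in the first bound and both thresholds.

**Outline.** Section 2 describes the mechanism at the population level. Section 3 bounds the number of learned eigenvalues (Thm. 3.3). Section 4 gives the sharp thresholds (Thms. 4.1 and 4.2), and Section 5 discusses their scope. The proofs are in the Supplementary Material.

**Notation.** We take $d\ge2$. We write $Pg=\int gp$, $P_Ng=N^{-1}\sum_i g(X_i)$ and $\mathcal H=\mathcal H_{\mathbb R^d}$. The set $\Theta_K$ consists of the mixtures $q_\Lambda=\sum_{k=1}^K\pi_k\mathcal N(\mu_k,\Sigma_k)$ with

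$$
\|\mu_k\|_\infty\le\mu_{\max},\qquad \sigma_{\min}^2I\preceq\Sigma_k\preceq\sigma_{\max}^2I,\qquad |\log(\pi_k/\pi_{k'})|\le v_{\max}.
$$

The letter $C$ denotes a universal constant, and $(d/2)!=\Gamma(d/2+1)$.

## 2 The population objective in high dimension

Take $p=\mathcal N(0,I)$, $K=1$ and $\mathcal S=\mathbb R^d$, and put $p^\star=(2\pi)^{-d/2}$. Up to a constant, the population objective at $\mathcal N(\mu,\Sigma)$ is

$$
p^\star\det(I+\Sigma)^{-1/2}e^{-\mu^T(I+\Sigma)^{-1}\mu/2}+\frac\omega2\log\det\Sigma .\tag{1}
$$

Its stationary points have $\mu=0$ and $\Sigma=sI$. Along this ray, the derivative in $\log s$ is

$$
\frac d2\big\{\omega-p^\star s(1+s)^{-d/2-1}\big\}.
$$

The function $s(1+s)^{-d/2-1}$ increases up to $s=2/d$ and then decreases. An unconstrained local maximizer therefore has $s\le2/d$, whatever the temperature.

Such a Gaussian is concentrated essentially in the ball $\{\|x\|^2\le2\}$, which has probability at most $1/(d/2)!$ under $p$. This suggests a factorial threshold. It does not prove one, because a smaller sample could create maximizers of its own. The results below exclude these, and allow for mixtures and for eigenvalues held at the bounds.

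## 3 The number of learned eigenvalues

**Assumption 3.1 (Data).** The density is $p=\sum_{j=1}^J\alpha_jp_j$, where $p_j=e^{-U_j}$ is a probability density, $U_j$ is $\mathcal C^2$, and $\Gamma_j\preceq\nabla^2U_j\preceq\kappa\Gamma_j$ for some matrix $\Gamma_j\succ0$.

Every Gaussian mixture qualifies with $\kappa=1$, whatever its weights, means and covariances. Restricting $p$ to a set of probability $1-e^{-d}/N$ changes the law of the sample by at most $e^{-d}$ in total variation. The results thus extend to compactly supported versions of these densities.

**Definition 3.2 (Free eigenvalues and stability).** Let $\rho\in(0,1]$. An eigenvalue is *$\rho$-free* if it lies in $[e^\rho\sigma_{\min}^2,e^{-\rho}\sigma_{\max}^2]$. A parameter $\Lambda\in\Theta_K$ is *$\rho$-stable* if $\widehat{\mathcal L}_{\omega,N}$ cannot be increased within $\Theta_K$ by replacing one covariance $\Sigma_k$ with a matrix between $e^{-\rho}\Sigma_k$ and $e^\rho\Sigma_k$.

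A global maximizer is $\rho$-stable for every $\rho$. The other components and the domain $\mathcal S$ enter only through

$$
\ell_k=\frac{h(\pi_k)+2\xi}{\pi_k}\le\log\frac e{\pi_k}+\frac{2\xi}{\pi_k},\qquad \xi=\sup_{\Lambda\in\Theta_K}|\mathcal H_{\mathcal S}(q_\Lambda)-\mathcal H(q_\Lambda)|,
$$

where $h$ is the binary entropy. The error $\xi$ vanishes as $\mathcal S$ grows to $\mathbb R^d$, and $\ell_k=0$ when $K=1$ and $\mathcal S=\mathbb R^d$.

**Theorem 3.3 (Cost of a free eigenvalue).** *Under Assumption 3.1, the following holds with probability at least $1-e^{-d}$, simultaneously for all $\omega>0$, $K$, $\mathcal S$, parameter bounds and $\rho\in(0,1]$. Let $\Lambda$ be $\rho$-stable, and let $r$ be the number of $\rho$-free eigenvalues of $\Sigma_k$. If*

$$
r-J\ge C\kappa(\log d+\ell_k)/\rho,
$$

*then*

$$
N\ge\Big(\frac{\rho d}{55\kappa}\Big)^{(r-J)/2}.
$$

For fixed $J$, $\kappa$ and $\rho$, and $\ell_k=O(\log d)$, this gives

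$$
r\le\max\Big\{O(\log d),\ (2+o(1))\frac{\log N}{\log d}\Big\}.\tag{2}
$$

With a sample of polynomial size, all but $O(\log d)$ eigenvalues of each such component are within a factor $e^\rho$ of a bound chosen by the user.

Diagonal covariances are a natural choice in high dimension. For global maximizers they also meet a factorial barrier, with only a logarithmic dependence on $J$.

**Proposition 3.4 (Diagonal covariances).** *Let $\mu_{\max}=\infty$, and let the covariances be either full or restricted to be diagonal. On the event of Theorem 3.3, if component $k$ of a global maximizer has $r\ge C\{\log(dJ)+\ell_k\}/\rho$ eigenvalues that are $\rho$-free, then*

$$
N\ge\Big(\frac{\rho r}{8\kappa^2\log(36J)}\Big)^{r/2}.
$$

## 4 Sharp sample-size thresholds

For Gaussian mixtures, a second-order argument gives the exact constants.

**Theorem 4.1 (Local and global thresholds).** *Suppose that all the $p_j$ are Gaussian. For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that the following holds on the event of Theorem 3.3. Let $\Lambda$ be $\rho$-stable, let $r$ be the number of $\rho$-free eigenvalues of $\Sigma_k$, and assume*

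$$
f:=r-J\ge C_\eta\Big(\frac{\log d}\rho+\frac{\ell_k}{\rho^2}\Big).
$$

*(i) We have $N\ge\big(\frac{f}{2e(1+\eta)}\big)^{f/2}$.*

*(ii) If $\Lambda$ is a global maximizer and $\|X_i\|_\infty\le\mu_{\max}$ for some $i$, then $N\ge\big(\frac{f}{2(1+\eta)}\big)^{f/2}$.*

Take $r=d$, $J=o(d/\log d)$, $\ell_k=o(\rho^2d)$ and $\rho d/\log d\to\infty$. The two bounds become $(d/2)!\,e^{-o(d)}$ and $(d/2)^{d/2}e^{-o(d)}$. For one Gaussian component on $\mathbb R^d$, stability is needed only under relative perturbations slightly larger than $(\log d)/d$.

**Theorem 4.2 (Attainment).** *Let $K=1$, $\mathcal S=\mathbb R^d$ and $\mu_{\max}\ge1$.*

*(i) For every $1\le r\le d$, there are a Gaussian $p$, a temperature and covariance bounds with the following property. If $N\ge d^6(Cd)^{r/2}$, then with probability at least $1-e^{-d}$ every global maximizer has at least $r$ eigenvalues that are $1$-free.*

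*(ii) Let $p=\mathcal N(0,I)$ and $\eta\in(0,1)$. There are $\rho,c>0$, depending only on $\eta$, such that for large $d$ some temperature and covariance bounds have the following properties, each with probability at least $1-e^{-cd}$.*

- *If $N\ge\big(\frac{(1+\eta)d}{2}\big)^{d/2}$, every global maximizer has $d$ eigenvalues that are $\rho$-free, and $\|\mu\|\le e^{-cd}$.*
- *If $N\ge\big(\frac{(1+\eta)d}{2e}\big)^{d/2}$, some $\rho$-stable local maximizer has these two properties.*

Part (i) shows that the constant $2$ in (2) is optimal when $\log^2d\ll\log N\le\frac d2\log d$. Part (ii) shows that both thresholds of Theorem 4.1 are sharp. Between them, an accurate solution with a learned covariance exists, but only as a local maximizer.

## 5 Conclusion

In high dimension, the covariance bounds of GERVE determine almost all of each fitted spectrum. This is consistent with the fixed-dimensional limit theorems of Le Minh et al. (2026), and it quantifies the sample size needed to reach their interior regime.

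The results have three limitations. First, they concern covariance learning. A component held at the floor can still locate a mode, as a fixed-bandwidth kernel estimator does. Second, they do not exclude local maximizers that are stable only at radii below order $(\log d)/d$, or below the larger radii required when $\ell_k>0$. Third, we do not claim that the terms in $J$, $\kappa$ and $\log d$ are optimal.

The mechanism also suggests a modification. For $K=1$, maximizing $\log P_Nq+\lambda\mathcal H(q)$ with $\lambda\in(0,1)$ is a reparametrization of minimum $\gamma$-divergence estimation (Fujisawa and Eguchi, 2008), which Notsu et al. (2014) use for clustering. For standard Gaussian data its population maximizer has variance $\lambda/(1-\lambda)$, so every width is available. We leave its finite-sample analysis for mixtures open.

# Supplementary Material

## S1 Preliminaries

### S1.1 Uniform relative deviations

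**Lemma S1.** *Let $D=C_0d^2\log(2N)$, where $C_0\ge1$ is a suitable universal constant. There is an event $\mathcal E$ of probability at least $1-e^{-d}$ on which, for all Gaussian densities $q$, all $\tau>0$ and all $\delta\in(0,1]$,*

$$
|P_N(q\wedge\tau)-P(q\wedge\tau)|\le\delta\min\{P_N(q\wedge\tau),P(q\wedge\tau)\}+\frac{\tau D}{\delta N}.\tag{S1}
$$

*On $\mathcal E$, we also have $P(q>\tau)\le D/N$ whenever $\max_iq(X_i)\le\tau$.*

*Proof.* The sets $B=\{q>s\}$ are positivity sets of quadratic polynomials, so their VC dimension is at most $3d^2$. We use the two Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Thm. 5.1). With probability at least $1-e^{-d}$, they give, for all such $B$,

$$
|P_N(B)-P(B)|^2\le\beta\max\{P_N(B),P(B)\},\qquad \beta=\frac4N\{3d^2\log(2N+1)+\log(8e^d)\}.
$$

Writing $a=\min\{P_N(B),P(B)\}$, we obtain

$$
|P_N(B)-P(B)|\le\beta+\sqrt{\beta a}\le\delta a+2\beta/\delta .
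$$

Choose $C_0$ so that $2\beta\le D/N$. The last claim follows with $a=0$ and $\delta=1$. Integrating over $s\in(0,\tau)$ gives (S1). ∎

### S1.2 Dilations of a Gaussian

We use three classical facts (Prékopa, 1973; Brascamp and Lieb, 1976).

- **(F1)** Marginals of log-concave functions are log-concave.
- **(F2)** Let $A(z,w)$ be a positive definite quadratic form, and let $\bar A(z)=\min_wA(z,w)$. If $U-A/2$ is convex (respectively concave), then $-\log\int e^{-U(z,w)}dw-\bar A(z)/2$ is convex (respectively concave). This follows by completing the square in $w$ and applying (F1) (respectively Hölder's inequality).
- **(F3)** If $V(z)-z^TAz/2$ is convex and $A\succ0$, then the law with density proportional to $e^{-V}$ has covariance at most $A^{-1}$.

Fix $q=\mathcal N(\mu,\Sigma)$ and use the whitened coordinate $y=\Sigma^{-1/2}(x-\mu)$. For a subspace $F$ of dimension $f\ge1$, with orthogonal projector $\Pi_F$, put $z=\Pi_Fy$ and

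$$
q_{F,t}=\mathcal N\big(\mu,\ \Sigma^{1/2}\{I+(e^t-1)\Pi_F\}\Sigma^{1/2}\big).
$$

Then

$$
\mathcal H(q_{F,t})=\mathcal H(q)+\frac{tf}2,\qquad \log\frac{q_{F,t}}q=-\frac{tf}2+\frac{1-e^{-t}}2\|z\|^2.\tag{S2}
$$

Let $P_j$ denote integration against $p_j$, and let $Q_j$ be the law with density proportional to $qp_j$.

**Lemma S2.** *Let $b=\mathbb E_{Q_j}z$. Let $q^t$ be the image of $q$ under the map that sends $z$ to $b+e^{t/2}(z-b)$ and fixes $y-z$. Thus $q^t$ is a translate of $q_{F,t}$, and equals it when $b=0$. There is a number $v_j>0$ such that:*

*(a) $P_jq^{-t}\ge e^{tv_j/2}P_jq$ for $0\le t\le1/\kappa$. If $p_j$ is Gaussian and $\kappa=1$, then $P_jq^t\ge e^{-(e^t-1)v_j}P_jq$ for all real $t$.*

*(b) $\operatorname{Cov}_{Q_j}(z)\preceq I$.*

*(c) $P_je^{-\|z\|^2/2}\le(2\kappa v_j/f)^{f/2}$.*

*Proof.* Assumption 3.1 is affine invariant, so we work in the coordinates $y=(z,w)\in F\times F^\perp$. Define $W$, $M\succ0$ and $v_j$ by

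$$
e^{-W(z)}=\int p_j(z,w)e^{-\|w\|^2/2}dw,\qquad z^TMz=\min_w\{y^T\Gamma_jy+\|w\|^2\},\qquad 2v_j=\operatorname{tr}M(I+M)^{-1}.
$$

By (F2), $W-z^TMz/2$ is convex and $W-\kappa z^TMz/2$ is concave. In particular, $W$ has a Lipschitz gradient. Under $Q_j$, the density of $z$ is proportional to $e^{-\|z\|^2/2-W}$. Hence (F3) gives $\operatorname{Cov}(z)\preceq(I+M)^{-1}$, which proves (b).

Integration by parts gives the first identity below, and the covariance bound gives both inequalities:

$$
\mathbb E_{Q_j}\langle\nabla W,z-b\rangle=f-\operatorname{tr}\operatorname{Cov}(z)\ge2v_j,\qquad \mathbb E_{Q_j}(z-b)^TM(z-b)\le2v_j.
$$

Both are equalities in the Gaussian case. Put $u=e^{t/2}-1$. By Jensen's inequality,

$$
\log\frac{P_jq^t}{P_jq}=\log\mathbb E_{Q_j}e^{W(z)-W(z+u(z-b))}\ge-u\,\mathbb E_{Q_j}\langle\nabla W,z-b\rangle-\kappa u^2v_j.
$$

For $-1/\kappa\le t\le0$ we have $3|t|/8\le|u|\le1/(2\kappa)$. The right side is then at least $(2|u|-\kappa u^2)v_j\ge|t|v_j/2$. In the Gaussian case it equals $-(2u+u^2)v_j=-(e^t-1)v_j$. This proves (a).

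For (c), let $g(x)=P_je^{-\|x-z\|^2/2}$ for $x\in F$, and let $M'=\kappa M(I+\kappa M)^{-1}$. We have

$$
\min_{z,w}\{\|x-z\|^2+\kappa y^T\Gamma_jy\}\le\min_z\{\|x-z\|^2+\kappa z^TMz\}=x^TM'x.
$$

By (F2), $\log g+x^TM'x/2$ is convex. Therefore $g(x)\ge g(0)e^{\langle c,x\rangle-x^TM'x/2}$ for some vector $c$. Since $\int g=(2\pi)^{f/2}$, integration gives

$$
g(0)\le(\det M')^{1/2}\le(\operatorname{tr}M'/f)^{f/2}\le(2\kappa v_j/f)^{f/2}.\qquad∎
$$

## S2 Proof of Theorem 3.3

We first show that stability makes each observation negligible. This lets us transfer stability from the sample to the population. Population stability then forces the component to be narrow, and a counting argument bounds $N$.

### Setup

We work on $\mathcal E$. The conclusions of Theorems 3.3 and 4.1 and of Proposition 3.4 are trivial if $N>d^d$. We therefore assume $N\le d^d$, so that $D\le C_0d^4$.

Let $q=\mathcal N(\mu,\Sigma)$ be the $k$th component. Write

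$$
\ell=\ell_k,\qquad \widehat A=P_Nq,\qquad \theta=\omega/\widehat A,\qquad \varepsilon=e^{-\rho r/200},\qquad \tau=\varepsilon^{12}N\widehat A .
$$

If the constant in the hypothesis is large enough, then

$$
\ell\le\rho r/4,\qquad \varepsilon\le1/(10D),\qquad 7e^{-\rho r/16}\le\varepsilon^{12}.
$$

We also have $J\le d\le D$.

Let $E_+$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at most $e^{-\rho}\sigma_{\max}^2$. Let $E_-$ be spanned by those with eigenvalue at least $e^\rho\sigma_{\min}^2$. Their dimensions $m$ and $n$ satisfy $m+n=d+r$, and $E=E_+\cap E_-$ has dimension $r$. For $0\le t\le\rho$, the density $q_{F,t}$ is an allowed replacement of $q$ when $F\subset E_+$, and $q_{F,-t}$ is allowed when $F\subset E_-$.

### Step 1: Temperature and individual observations

For any density $\tilde q$ with finite entropy,

$$
0\le\mathcal H(\pi_kq+(1-\pi_k)\tilde q)-\pi_k\mathcal H(q)-(1-\pi_k)\mathcal H(\tilde q)\le h(\pi_k).
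$$

Hence any replacement $q'$ that does not increase the objective satisfies

$$
P_Nq'/\widehat A\le1+\theta\{\mathcal H(q)-\mathcal H(q')+\ell\}.\tag{S3}
$$

Taking $q'=q_{E_+,\rho}$ gives $\theta(\rho m/2-\ell)\le1$. Substituting this bound into (S3), we obtain

$$
\theta\le\frac4{\rho m},\qquad\text{and}\qquad P_Nq'\le4\widehat A\ \text{ whenever }\ \mathcal H(q)-\mathcal H(q')\le\frac{\rho r}2.\tag{S4}
$$

Fix $i$, and let $y_E$ be the projection on $E$ of the whitened observation $X_i$.

- If $\|y_E\|^2\ge r/4$, take $q'=q_{\mathbb Ry_E,\rho}$. By (S2), $\log(q'/q)(X_i)\ge-1/2+\rho r/16$.
- Otherwise, take $q'=q_{E,-\rho}$. By (S2), $\log(q'/q)(X_i)\ge\rho r/4$.

In both cases $q'(X_i)\le NP_Nq'\le4N\widehat A$. Therefore

$$
\max_iq(X_i)\le7N\widehat Ae^{-\rho r/16}\le\tau.\tag{S5}
$$

Suppose in addition that $\Lambda$ is a global maximizer and that some $X_i$ is an allowed mean. We may then translate $q_{E,-\rho}$ to $X_i$, and (S4) gives

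$$
\sup q\le4N\widehat Ae^{-\rho r/2}.\tag{S6}
$$

### Step 2: The clusters seen by the sample

Put $a_j=\alpha_jP_j(q\wedge\tau)$. By (S5) and (S1) with $\delta=\varepsilon^5$,

$$
\Big|\sum_ja_j-\widehat A\Big|\le2\varepsilon^5\widehat A.
$$

Call $j$ *active* if $a_j\ge\varepsilon^5\widehat A$. We claim that

$$
\alpha_jP_j(q-\tau)_+\le\varepsilon^{10}\widehat A\qquad\text{for every active }j.\tag{S7}
$$

The function $g(u)=\alpha_j\tau e^uP_j(q>\tau e^u)$ is log-concave by (F1). Its integral over $(-\infty,0)$ is $a_j$, and its integral over $(0,\infty)$ is the left side of (S7). Lemma S1 and (S5) give $g(0)\le\tau D/N\le\varepsilon^{11}\widehat A$.

Let $T=\log(2N)$, so that $T\le D\le1/\varepsilon$. Since $g(u)\le\tau e^u$, the integral over $(-\infty,-T)$ is at most $\varepsilon^{12}\widehat A/2\le a_j/2$. Hence some $u_0\in[-T,0)$ satisfies

$$
g(u_0)\ge a_j/(2T)\ge e\,\varepsilon^{11}\widehat A.
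$$

Log-concavity now gives $g(u)\le\varepsilon^{11}\widehat Ae^{-u/T}$ for $u\ge0$. Integrating proves (S7).

From now on, sums over $j$ run over active indices. The numbers $\nu_j=\alpha_jP_jq/\widehat A$ satisfy

$$
\nu_j\ge\varepsilon^5,\qquad 1-\varepsilon^4\le\sum_j\nu_j\le2.
$$

Let $\bar\nu_j$ be these numbers normalized to sum to one. Call a subspace *centred* if it is orthogonal to $\mathbb E_{Q_j}y$ for every active $j$. This imposes at most $J$ linear conditions. On a centred subspace, Lemma S2 applies with $b=0$ for every active $j$.

### Step 3: Transfer of stability

**Lemma S3.** *Let $F$ be centred, of dimension $f$. Let $|t|\le\rho/100$ and $|t|f\le\rho r/100$. Assume either that $t\le0$ and $F\subset E_-$, or that $t\ge0$, $F\subset E_+$ and all the $p_j$ are Gaussian. Then*

$$
\sum_j\bar\nu_j\frac{P_jq_{F,t}}{P_jq}\le1+\theta\Big(\ell-\frac{tf}2\Big)+\varepsilon^2.\tag{S8}
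$$

*Proof.* Let $q'=q_{F,t}$. We first check that $\mathbb E_{Q_j}(q'/q)^2\le\varepsilon^{-2}$. For $t\le0$ the bound holds pointwise, by (S2). For $t\ge0$, the vector $z$ is a centred Gaussian under $Q_j$ with covariance at most $I$. Hence

$$
\mathbb E_{Q_j}(q'/q)^2\le e^{-tf}\mathbb E_{Q_j}e^{t\|z\|^2}\le e^{-tf}(1-2t)^{-f/2}\le e^{tf}\le\varepsilon^{-2}.
$$

Put $\tau'=\varepsilon^{-5}\tau$. Separating the cases $q'\le\varepsilon^{-5}q$ and $q'>\varepsilon^{-5}q$ gives

$$
(q'-\tau')_+\le\varepsilon^{-5}(q-\tau)_++\varepsilon^5q'^2/q.
$$

With (S7), this yields

$$
\sum_j\alpha_jP_j(q'-\tau')_+\le(J\varepsilon^5+2\varepsilon^3)\widehat A\le3\varepsilon^3\widehat A.
$$

By (S1) with $\delta=\varepsilon^3$, and by (S4),

$$
P(q'\wedge\tau')\le(1+\varepsilon^3)P_Nq'+D\varepsilon^4\widehat A\le P_Nq'+5\varepsilon^3\widehat A.
$$

Thus $\sum_j\nu_jP_jq'/P_jq\le P_Nq'/\widehat A+8\varepsilon^3$. Dividing by $\sum_j\nu_j\ge1-\varepsilon^4$ and applying (S3) proves (S8). ∎

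### Step 4: Counting

Let $F$ be centred, of dimension $f\ge1$, and let $j$ be active. Put $B=\{\|z\|^2\le f+1\}$. Lemma S2(b) and Markov's inequality give $Q_j(B)\ge1/(f+1)\ge\varepsilon$. By (S7),

$$
\varepsilon^6\widehat A\le\alpha_j\int_Bqp_j\le\tau P_j(B)+\varepsilon^{10}\widehat A.
$$

Hence $NP_j(B)\ge2$. On the other hand, Lemma S2(c) gives $P_j(B)\le e^{(f+1)/2}(2\kappa v_j/f)^{f/2}$. Therefore

$$
N\ge\Big(\frac f{2e\kappa v_j}\Big)^{f/2}\qquad\text{for every active }j.\tag{S9}
$$

### Step 5: Conclusion

Choose a centred subspace $F\subset E_-$ of dimension $f=n-J$, and put

$$
t=\frac\rho{100\kappa}\min\{1,r/f\}.
$$

The hypothesis gives $tf\ge\rho(r-J)/(100\kappa)\ge\max\{1,2\ell\}$. Let $v$ be the smallest $v_j$ over active $j$. Lemma S2(a) and Lemma S3, applied at $-t$, give

$$
1+tv/2\le e^{tv/2}\le1+\theta tf+\varepsilon^2.
$$

By (S4), and since $\varepsilon^2\le1/d$, we obtain $v/f\le2\theta+2\varepsilon^2\le10/(\rho m)$. Thus (S9) yields

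$$
N\ge(cm)^{(n-J)/2},\qquad c=\frac\rho{55\kappa}.
$$

It remains to compare this with the stated bound. We have $m\ge r$, $d-m=n-r$ and $\log(cm)\ge1$. Hence

$$
(r-J)\log(cd)\le(r-J)\log(cm)+\frac{(r-J)(n-r)}m\le(n-J)\log(cm).
$$

This proves Theorem 3.3. ∎

## S3 Proof of Proposition 3.4

In the diagonal case, take $E_\pm$ and $E$ to be coordinate subspaces. The proofs of (S3), (S4) and (S6) then remain valid, and every translate of an allowed replacement is allowed.

Let $t=\rho/(2\kappa)$, and let $q'$ be any translate of $q_{E,-t}$. By (S6), both $q$ and $q'$ are bounded by $4N\widehat Ae^{-\rho r/4}\le N\widehat A/(2D)$. Applying (S1) with $\delta=1$, together with (S4), gives

$$
Pq\ge\widehat A/4,\qquad Pq'\le9\widehat A.
$$

Choose $j$ with $\alpha_jP_jq\ge\widehat A/(4J)$. Apply Lemma S2 with $F=E$, and take $q'=q^{-t}$. Part (a) gives $e^{tv_j/2}\le36J$, that is, $v_j\le(4\kappa/\rho)\log(36J)$. Part (c) and (S6) give

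$$
\frac{\widehat A}{4J}\le P_jq\le\sup q\cdot P_je^{-\|z\|^2/2}\le4N\widehat Ae^{-\rho r/2}\Big(\frac{2\kappa v_j}r\Big)^{r/2}.
$$

Since $e^{\rho r/2}\ge16J$, the result follows. ∎

## S4 Proof of Theorem 4.1

We compare a dilation with its inverse, so that the entropy changes cancel. This is a finite-difference form of the scaling argument of Derrick (1964).

Steps 1–4 of Section S2 apply with $\kappa=1$. Choose a centred subspace $F\subset E$ of dimension $f=r-J$. Put $t=c_\eta\rho$, where $c_\eta\le1/100$ is a small constant. The hypothesis implies $\rho\ge1/d$, $\ell/f\le\rho^2/C_\eta$ and $\varepsilon^2\le d^{-C_\eta/100}$. Once $c_\eta$ is fixed, we can therefore choose $C_\eta$ so that

$$
\ell\le tf/4,\qquad 16\ell/f+4\varepsilon^2<\eta t^2/2.\tag{S10}
$$

Let $\bar v=\sum_j\bar\nu_jv_j$. Lemma S2(a), Jensen's inequality and Lemma S3 give

$$
e^{-(e^{\pm t}-1)\bar v}\le1+\theta\Big(\ell\mp\frac{tf}2\Big)+\varepsilon^2.
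$$

The inequality with $+t$ implies $\theta tf/4\le2t\bar v+\varepsilon^2$. Hence $\theta\ell\le8\bar v\ell/f+\varepsilon^2$. Adding the two inequalities, we obtain

$$
\Psi(\bar v)\le16\bar v\ell/f+4\varepsilon^2,\qquad \Psi(v):=e^{-(e^t-1)v}+e^{-(e^{-t}-1)v}-2.
$$

The function $\Psi$ is convex and vanishes at $0$, so $\Psi(v)/v$ is nondecreasing. Moreover, $\Psi(v)=t^2(v^2-v)+O(t^4)$ uniformly for $0\le v\le2$. If $\bar v>1+\eta$ and $c_\eta$ is small enough, then

$$
\frac{\eta t^2}2\le\frac{\Psi(1+\eta)}{1+\eta}\le\frac{\Psi(\bar v)}{\bar v}\le\frac{16\ell}f+4\varepsilon^2.
$$

This contradicts (S10). Some active $j$ therefore has $v_j\le1+\eta$, and (S9) proves (i).

For (ii), (S6) gives $\sup q\le\varepsilon^5N\widehat A$. For the same $j$, Lemma S2(c) yields

$$
\varepsilon^5\widehat A\le P_jq\le\varepsilon^5N\widehat A\Big(\frac{2(1+\eta)}f\Big)^{f/2}.\qquad∎
$$

## S5 Proof of Theorem 4.2

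We drop the additive constant in the entropy, and write $\mathcal L(q)=Pq+\frac\omega2\log\det\Sigma$ for the population objective.

### S5.1 Proof of (i)

Let $s_0=1/(100d)$, $\sigma_{\min}^2=e^{-2}s_0$ and $\sigma_{\max}^2=e^2s_0$. Take $p=\mathcal N(0,\operatorname{diag}(c_l))$, with $c_l=1$ for $l\le r$ and $c_l=\sigma_{\min}^2/d$ for $l>r$. For $s\in[\sigma_{\min}^2,\sigma_{\max}^2]^d$, define

$$
A(s)=\prod_l\{2\pi(c_l+s_l)\}^{-1/2},\qquad \Phi(s)=A(s)+\frac\omega2\sum_l\log s_l.
$$

Let $A^\star$ be the maximum of $A$, and choose $\omega=A^\star s_0$.

Fiedler's (1971) inequality states that the determinant of a sum of two positive definite matrices is at least the product of the sums of their eigenvalues, listed in the same order. Hence $\mathcal L(q)\le\Phi(s)$ when $s$ is the decreasing spectrum of $\Sigma$. Conversely, every value $\Phi(s)$ is attained by $\mathcal N(0,\operatorname{diag}s)$.

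Every allowed $q$ satisfies $Pq\le A^\star$ and

$$
\sup q\le A^\star\prod_l(1+c_l/\sigma_{\min}^2)^{1/2}\le2A^\star(1500d)^{r/2}.
$$

Apply (S1) with $\delta=s_0/200$. For $N\ge d^6(Cd)^{r/2}$, it gives $|P_Nq-Pq|\le\omega/100$ uniformly in $q$. The decreasing spectrum $s$ of a global maximizer thus satisfies

$$
\Phi(s)\ge\max\Phi-\omega/50.\tag{S11}
$$

The entropy term has range $2\omega d=0.02A^\star$, so $A(s)\ge0.97A^\star$.

Suppose that $x=|\log(s_l/s_0)|>1$ for some $l\le r$, and replace $s_l$ by $s_0$.

- If $s_l<s_0$, then $A$ falls by at most $A^\star(s_0-s_l)/2$. Hence $\Phi$ rises by at least $\omega(x-1+e^{-x})/2\ge\omega/(2e)$.
- If $s_l>s_0$, then $A$ rises by at least $0.43A^\star(s_l-s_0)$. Hence $\Phi$ rises by at least $\omega\{0.43(e^x-1)-x/2\}\ge\omega/5$.

Both cases contradict (S11). So $s_1,\dots,s_r$ are $1$-free. ∎

### S5.2 Proof of (ii)

Write $1+\eta=e^{2\beta}$, and set

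$$
\rho=\frac{\beta^2}{50},\qquad s_0=\frac{2e^{-3\rho}}d,\qquad \sigma_{\min}^2=e^{-2\rho}s_0,\qquad \sigma_{\max}^2=e^{2\rho}s_0,\qquad \omega=p^\star s_0(1+s_0)^{-d/2-1}.
$$

Below, $c>0$ depends only on $\eta$ and may change from line to line.

*Population margin.* Let $x_l=\log s_l$ be the log-eigenvalues of $\Sigma$, and put $A=p^\star\prod_l(1+s_l)^{-1/2}$ and $u_l=s_l/(1+s_l)$. Within the bounds, $A\ge p^\star/e$ and $\frac12\sum_lu_l\le e^{-\rho}$. By the Cauchy–Schwarz inequality, for large $d$,

$$
\nabla_x^2A=A\Big\{\tfrac14uu^T-\tfrac12\operatorname{diag}(u_l-u_l^2)\Big\}\preceq-\frac A2\Big(1-\max_lu_l-\tfrac12\sum_lu_l\Big)\operatorname{diag}(u)\preceq-\frac{cp^\star}dI.
$$

Our choice of $\omega$ makes $q_0=\mathcal N(0,s_0I)$ stationary. From (1), every allowed $q$ therefore satisfies

$$
\mathcal L(q_0)-\mathcal L(q)\ge cp^\star\Big\{\frac1d\sum_l\log^2\frac{s_l}{s_0}+\min(\|\mu\|^2,1)\Big\}.\tag{S12}
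$$

Suppose that $|P_Nq-Pq|\le p^\star e^{-cd}$ on a set of parameters containing $q_0$. By (S12), every empirical maximizer over that set has $\|\mu\|\le e^{-cd}$ and only $\rho$-free eigenvalues. It remains to prove this uniform bound.

*Global maximizers.* Every allowed $q$ is bounded by $\tau=p^\star(e^{5\rho}d/2)^{d/2}$, and $Pq\le p^\star$. If $N\ge(e^{2\beta}d/2)^{d/2}$, then $\tau D/N\le Cd^4p^\star e^{-\beta d/2}$. Inequality (S1) with $\delta=e^{-\beta d/4}$ gives the uniform bound on all of $\Theta_1$.

*Local maximizers.* Let $\mathcal R$ be the set of allowed $q$ with $\|\mu\|\le\rho$. On $\mathcal R$ we have $\|x-\mu\|^2\ge(1-\rho)\|x\|^2-\rho$, and hence

$$
q(x)\le G(x):=p^\star(e^{6\rho}d/2)^{d/2}e^{-(1-\rho)d\|x\|^2/4}.
$$

Now take $\tau=p^\star(e^{\beta-1}d/2)^{d/2}$. Using $p\le p^\star$ and computing a Gaussian integral, we get

$$
P(G-\tau)_+\le\tau^{-\beta}p^\star\!\int G^{1+\beta}\le p^\star\exp\Big\{\frac d2\big(\beta-\beta^2-\log(1+\beta)+11\rho\big)\Big\}\le p^\star e^{-\beta^2d/8}.
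$$

By Markov's inequality, $P_N(G-\tau)_+\le p^\star e^{-\beta^2d/16}$ with probability at least $1-e^{-\beta^2d/16}$.

If $N\ge(e^{2\beta-1}d/2)^{d/2}$, then again $\tau D/N\le Cd^4p^\star e^{-\beta d/2}$, so (S1) controls $q\wedge\tau$ as before. Since $0\le q-q\wedge\tau\le(G-\tau)_+$, the uniform bound holds on $\mathcal R$.

An empirical maximizer over the compact set $\mathcal R$ thus has $\|\mu\|\le e^{-cd}<\rho$ and $d$ eigenvalues that are $\rho$-free. It lies in the interior of $\mathcal R$, so it is a local maximizer. It is also optimal among all allowed covariances with the same mean, so it is $\rho$-stable. ∎
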